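# The Locality of Network Maximal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feizi, Makhdoumi, Duffy, Kellis and Médard proposed to approximate Network Maximal Correlation (NMC) by cutting the network into blocks and solving each block separately. We determine how wide the blocks must be and, more generally, how far any distributed algorithm must look. On graphs with $n$ nodes, radius $\Theta((n/\epsilon^2)^{1/3})$ is necessary and sufficient for a $(1-\epsilon)$-approximation, when $\epsilon\le1/2$ and $\epsilon n$ exceeds a constant. Every constant-factor approximation needs radius $\Omega(n^{1/3})$, whereas logarithmic radius suffices for Max-Cut. We also find the optimal radius, up to absolute constants, for graphs of given maximum degree and for graphs of polynomial growth. The published guarantee, that cutting each edge with probability $\epsilon$ loses at most an $\epsilon$ fraction of NMC, turns out to be false. At maximum degree $\Delta$, the worst-case fraction retained is $1/(1+\Theta(\epsilon\Delta))$. The lower bounds hold for binary and for jointly Gaussian variables.

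## 1 Introduction

Measuring nonlinear association among many variables leads to large optimization problems, which one would like to split into small ones. We study this possibility for the multivariate extension of maximal correlation introduced by Feizi et al. [1].

**Definition 1 (NMC [1]).** Let $G=(V,E)$ be a finite simple graph with a non-constant random variable $X_i$ at each node. A function $\phi_i$ is *feasible* if $\phi_i(X_i)$ has mean zero and variance one. The NMC is
$$\rho_G=\sup_{\phi\text{ feasible}}\ \sum_{ij\in E}\mathbb E[\phi_i(X_i)\phi_j(X_j)].$$

The parallel algorithm of [1] draws a random partition of $V$, following Jung and Shah [2], and optimizes within each block. To see how far this approach can be improved, we allow any method that uses only nearby data. Distances and diameters are counted in edges of $G$ unless stated otherwise.

**Definition 2 (Local algorithm).** In an algorithm of *radius* $T$, each node $i$ outputs a feasible $\phi_i$ that depends only on $G$, on a shared random seed, and on the joint distribution of the variables within distance $T$ of $i$. The algorithm has *ratio* $\alpha$ on $G$ if its expected objective is at least $\alpha\rho_G$ for every distribution on finite alphabets.

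Our lower bounds hold in this generous model. Our algorithm also runs in Linial's LOCAL model [3], with private randomness and only local knowledge of the edges.

For uniform binary variables, NMC is the signed quadratic program MaxQP [4]. The closest problem whose locality is understood is Max-Cut. Chang and Li [5] approximate it within $1-\epsilon$ in $\tilde O(\epsilon^{-1}\log n)$ rounds and prove a lower bound of $\Omega(\epsilon^{-1}\log n)$ for small fixed $\epsilon$. For MaxQP, Hermelin et al. [6] show that the optimum is at least a $1/(2\Delta)$ fraction of the total absolute weight. Together with low-diameter decompositions [7], [8], this gives radius $O(\Delta\epsilon^{-1}\log n)$.

On general graphs, these results leave the radius anywhere between logarithmic and linear in $n$. Polynomial lower bounds are known for finding an exactly locally optimal cut [9], but we know of none for approximating NMC or MaxQP. We show that the answer is of order $n^{1/3}$.

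In Section 2, we give a counterexample to the partitioning guarantee of [1] and determine its correct form. In Section 3, we give a partitioning algorithm that attains any prescribed ratio. In Section 4, we state the main result, that the radius of this algorithm is optimal among all local algorithms. Section 5 contains the proofs.

Several tools are borrowed. The upper bound uses a discrete IMS localization formula [10], padded decompositions (see [12] for a distributed version), and exponential shifts and clocks [8], [11]. The lower bound compares two instances on a graph of large girth, as in [5], [13], and uses a discrete form of the Modica–Mortola interface estimate [14].

## 2 Graph Partitioning for NMC

### 2.1 Review of the Partitioning Algorithm

For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $\rho_S$ be the NMC of the induced subgraph. For a partition $\pi$ of $V$, put
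$$\hat\rho(\pi)=\sum_{S\in\pi}\rho_S.$$
Multiplying the solution on each block by an independent fair sign makes every cut edge contribute zero in expectation. Thus $\hat\rho(\pi)\le\rho_G$, and optimal block solutions combine into a global solution of expected value $\hat\rho(\pi)$.

An *$(\epsilon,k)$-partitioning* is a random partition, with blocks of at most $k$ nodes, that cuts each edge with probability at most $\epsilon$. Theorem 4 of [1] states that $\mathbb E\hat\rho\ge(1-\epsilon)\rho_G$. Its proof bounds the expected contribution of the cut edges by $\epsilon\rho_G$. This is valid when every edge term of the optimizer is nonnegative, but it can fail when terms cancel.

### 2.2 A Counterexample

Given edge weights $|J_{ij}|\le3$, set $c=1/(3|E|)$ and define
$$P_J(x)=2^{-|V|}\Big(1+c\sum_{ij\in E}J_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^V.$$
The marginal on $S$ depends only on the weights in $E(S)$. The only feasible transformations are $\pm X_i$, so
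$$\rho_S=c\max_{s\in\{\pm1\}^S}\sum_{ij\in E(S)}J_{ij}s_is_j.\tag{1}$$

**Example 1.** Let $L\ge2$ and $\theta=\cos(\pi/(L+1))$. Arrange $2L$ cliques $K_u$ of size $q$ in a ring, and join consecutive cliques completely. Use weight $1$ between cliques and weight $-2\theta$ inside them. Constant signs give $\rho_G\ge c|V|(\theta+q(1-\theta))$.

Suppose a block $S$ lies within $L$ consecutive cliques, and let $M_u=\sum_{i\in S\cap K_u}s_i$. The sum in (1) equals
$$\sum_uM_uM_{u+1}-\theta\sum_uM_u^2+\theta|S|.$$
This is at most $\theta|S|$, because the path on $L$ vertices has largest eigenvalue $2\theta$. Every partition into such blocks therefore satisfies
$$\frac{\hat\rho}{\rho_G}\le\frac{\theta}{\theta+q(1-\theta)}=O(L^2/q).$$

Cutting the ring into two equal arcs at a uniform offset is a $(1/L,qL)$-partitioning. For $L=q=2$, there are eight variables and the ratio is at most $1/3$, below the claimed $1/2$. For fixed $L$, the ratio tends to zero as $q\to\infty$. The bound also covers the ball-carving procedure of [1], since a ball of radius $T$ meets at most $2T+1$ cliques.

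### 2.3 The Correct Guarantee

Let $\gamma(\epsilon,\Delta)$ be the infimum of $\mathbb E\hat\rho/\rho_G$ over graphs of maximum degree at most $\Delta$, distributions with $\rho_G>0$, and $(\epsilon,k)$-partitionings with arbitrary $k$.

**Theorem 1.** For $0<\epsilon\le1/2$ and $\Delta\ge3$,
$$\frac1{1+8\epsilon\Delta}\le\gamma(\epsilon,\Delta)\le\frac1{1+\epsilon\Delta/800}.$$

*Proof.* See Section 5.2.

Thus a guarantee of $1-\epsilon$ based only on cut probabilities needs these probabilities to be $O(\epsilon/\Delta)$.

## 3 A Local Algorithm for NMC

### 3.1 Padded Partitions

We can do better by keeping most nodes away from the block boundaries. Fix a target ratio $\alpha\in(0,1)$ and write $\epsilon=1-\alpha$. Let $d_i$ be the degree of $i$, and let $d_e=\min(d_i,d_j)$ for $e=ij$. Give $e$ the length
$$w_e=\min\{1,(\alpha d_e)^{-1/2}\},$$
and let $\delta$ be the resulting shortest-path distance. Call $i$ *exposed* if some $j$ with $\delta(i,j)\le1$ lies in a different block.

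**Theorem 2.** If a random partition exposes each node with probability at most $\epsilon/6$, then $\mathbb E\hat\rho\ge(1-\epsilon)\rho_G$ for every joint distribution, on arbitrary alphabets.

*Proof.* See Section 5.3.

### 3.2 Constructing the Partition

**Algorithm 1.** The parameters are $\alpha$ and $N\ge1$. Set $\beta=\epsilon/48$.

1. Each node $i$ finds the unique $R_i>0$ for which
$$\psi_i(v)=\frac1N\Big(e^{\beta(R_i-\delta(i,v))}-1\Big)_+$$
sums to one over $v\in V$.
2. Each node $v$ draws an independent exponential variable $Z_v$ of mean one.
3. Node $i$ chooses the center $v$ that minimizes $Z_v/\psi_i(v)$. Nodes with the same center form a block.
4. Each block solves its own NMC problem and multiplies the solution by an independent fair sign.

The term $v=i$ shows that $R_i\le\beta^{-1}\log(N+1)$.

**Proposition 1.** Suppose every $\delta$-ball of radius $2+\beta^{-1}\log(N+1)$ has at most $N$ nodes. Then Algorithm 1 exposes each node with probability at most $\epsilon/6$, and so has ratio $\alpha$.

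*Proof.* See Section 5.4.

The hypothesis always holds for $N\ge|V|$. If each $\psi_i$ is supported within $h$ edges of $i$, then the blocks have diameter at most $2h$, and the algorithm has radius $2h$. In that case $\psi_i$ can be computed from the graph within distance $h+1$, so $O(h)$ LOCAL rounds suffice.

## 4 Optimal Locality of NMC

All implied constants below are absolute.

### 4.1 General Graphs

**Theorem 3.** Let $n^{-1/2}\le\alpha<1$ and $\epsilon=1-\alpha$. Put
$$A=\sqrt{\alpha\Delta},\qquad B=(\alpha\epsilon n)^{1/3},\qquad\Lambda=\frac A\epsilon\log\Big(1+\frac BA\Big),$$
and assume $A,B\ge40$. Consider graphs with at most $n$ nodes and maximum degree at most $\Delta$.

- **(a)** On every such graph, Algorithm 1 with $N=n$ has ratio $\alpha$ and radius $O(\Lambda)$.
- **(b)** On some such graph, every algorithm of ratio $\alpha$ has radius $\Omega(\Lambda)$, even if the variables are binary.
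- **(c)** On that graph there is a binary distribution for which every partition with $\hat\rho\ge\alpha\rho_G$ has a block of diameter $\Omega(\Lambda)$.

*Proof.* See Sections 5.5 and 5.6.

By part (c), choosing the partition with full knowledge of the distribution gains only a constant factor in the worst case. Taking $\Delta=n$ gives $A\ge B$ and $\Lambda=\Theta(B/\epsilon)$, which proves the following.

**Corollary 1.** Let $n^{-1/2}\le\alpha<1$ and $\alpha(1-\alpha)n\ge40^3$. The least radius that permits ratio $\alpha$ on all graphs with at most $n$ nodes is
$$\Theta\bigg(\Big(\frac{\alpha n}{(1-\alpha)^2}\Big)^{1/3}\bigg).$$

The exponent has a simple explanation. In our chains of cliques of size $q$, changing sign costs as much as about $\sqrt q$ cliques contribute. A $(1-\epsilon)$-approximation must therefore coordinate over about $\sqrt q/\epsilon$ cliques, and these contain $n\approx q^{3/2}/\epsilon$ nodes.

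### 4.2 Poly-Growth Graphs

A graph has *growth $(C,r)$* if every ball of integer radius $d\ge1$ contains at most $Cd^r$ nodes. For these graphs, [1] uses balls of radius $\Theta(\frac r\epsilon\log\frac r\epsilon)$.

**Theorem 4.** Let $r\ge2$, $C\ge10$ and $0<\epsilon\le10^{-6}$. The least radius that permits ratio $1-\epsilon$ on all graphs of growth $(C,r)$ is
$$\Theta\Big(\frac{r\sqrt C}{\epsilon}\log\frac{rC}{\epsilon}\Big).$$

*Proof.* See Section 5.7.

So no local algorithm improves on the dependence on $r$ and $\epsilon$ in [1], and an additional factor $\sqrt C$ is unavoidable.

### 4.3 Jointly Gaussian Variables

**Corollary 2.** The upper bound on $\gamma$ in Theorem 1 and the lower bounds in Theorems 3 and 4 also hold when the inputs are jointly Gaussian.

*Proof.* See Section 5.8.

## 5 Proofs

### 5.1 Preliminaries

For feasible $\phi$, write
$$c_{ij}=\mathbb E[\phi_i(X_i)\phi_j(X_j)],\qquad U=\sum_{e\in E}c_e,\qquad W=\sum_{e\in E}\frac{|c_e|}{d_e}.$$

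**Lemma 1.** For every $S\subseteq V$ and $m\in[-1,1]^S$,
$$\rho_S\ge\sum_{ij\in E(S)}c_{ij}m_im_j\qquad\text{and}\qquad\rho_S\ge\frac14\sum_{e\in E(S)}\frac{|c_e|}{d_e}.$$

*Proof.* The functions $s_i\phi_i$ are feasible for all signs $s_i$. Independent signs with means $m_i$ give the first inequality.

For the second, we may assume $S=V$, since passing to a subgraph only lowers degrees. Draw independent fair signs $z_i$. Independently, each non-isolated node $i$ sets $s_i=z_i$ with probability $1/2$. Otherwise it chooses a uniform neighbor $k$ and sets $s_i=\operatorname{sgn}(c_{ik})z_k$, where $\operatorname{sgn}0=1$.

Consider an edge $ij$ with $d_i\le d_j$. Only choices in which $i$ and $j$ use the same $z_k$ contribute to $\mathbb E s_is_j$. Here $k$ is $j$, or $i$, or one of at most $d_i$ common neighbors. Hence
$$\operatorname{sgn}(c_{ij})\,\mathbb E s_is_j\ge\frac1{4d_i}+\frac1{4d_j}-\frac{d_i}{4d_id_j}=\frac1{4d_i}.$$
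Multiply by $|c_{ij}|$ and sum. ∎

In particular, if each edge is cut with probability at most $p$, then
$$\mathbb E\hat\rho\ge(1-p)W/4.\tag{2}$$

We use three published facts about cubic graphs.

- **(F1)** For every $g\ge3$, there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices [15].
- **(F2)** Every cubic graph has a signing of its edges for which all eigenvalues of the signed adjacency matrix are at most $2\sqrt2$ [16].
- **(F3)** There are arbitrarily large cubic graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$ [16].

Since $3-2\sqrt2>1/6$, the signing $\sigma$ in (F2) satisfies
$$\sum_{aa'}(z_a-\sigma_{aa'}z_{a'})^2\ge\|z\|^2/6\tag{3}$$
for all real vectors $z$, where the sum is over edges. The graphs in (F3) satisfy (3) with $\sigma\equiv1$ whenever $\sum_az_a=0$.

**Clique networks.** Let $H$ have maximum degree at most three and edge signs $\sigma$. Let $q\ge1$ be an integer and $0\le\theta<1$. Form $G$ by replacing each vertex $u$ with a clique $K_u$ of size $q$, and each edge with a complete bipartite graph. The maximum degree of $G$ is at most $4q-1$.

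Let $J_\sigma$ have weight $\sigma_{uv}$ between $K_u$ and $K_v$, and weight $-\theta\deg_H(u)$ inside $K_u$. With $\mu_u=q^{-1}\sum_{i\in K_u}s_i\in[-1,1]$, the sum in (1) for $S=V$ equals $q^2Q_\sigma(\mu)$, where
$$Q_\sigma(\mu)=\sum_{uv\in E(H)}\Big[\sigma_{uv}\mu_u\mu_v-\frac\theta2(\mu_u^2+\mu_v^2)+\frac\theta q\Big].\tag{4}$$
Put $Q^*=|E(H)|(1-\theta+\theta/q)$. Completing the square gives
$$Q^*-Q_\sigma(\mu)=\sum_{uv\in E(H)}\Big[\frac{(\mu_u-\sigma_{uv}\mu_v)^2}2+(1-\theta)\Big(1-\frac{\mu_u^2+\mu_v^2}2\Big)\Big].\tag{5}$$
All terms on the right are nonnegative. Write $J_+$ for the weights with $\sigma\equiv1$. Their NMC is $cq^2Q^*$, attained at $\mu\equiv1$.

### 5.2 Proof of Theorem 1

Restricting a feasible $\phi$ to the blocks gives
$$\mathbb E\hat\rho\ge U-\epsilon\sum_e|c_e|\ge U-\epsilon\Delta W.$$
By (2), $W\le8\,\mathbb E\hat\rho$. Thus $U\le(1+8\epsilon\Delta)\mathbb E\hat\rho$, and the supremum over $\phi$ gives the lower bound.

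For the upper bound, take a graph $H_0$ from (F3) with $n_0\ge2/\epsilon$ vertices. Let $F$ be a uniformly random set of $\lfloor3\epsilon n_0/2\rfloor\ge\epsilon n_0$ edges. Each edge belongs to $F$ with probability at most $\epsilon$.

Write a real vector as $z=\bar z\mathbf 1+y$ with $y\perp\mathbf 1$, and set
$$\mathcal E=3\|z\|^2-2\sum_{aa'\notin F}z_az_{a'}=\sum_{aa'\notin F}(z_a-z_{a'})^2+\sum_{aa'\in F}(z_a^2+z_{a'}^2).$$
Then $\mathcal E\ge\frac12\sum_{aa'}(z_a-z_{a'})^2\ge\|y\|^2/12$. Also, $z_a^2\ge\bar z^2/2-y_a^2$ gives $\mathcal E\ge\epsilon n_0\bar z^2-3\|y\|^2$. Together these imply $\|z\|^2\le(37/\epsilon+12)\mathcal E\le43\mathcal E/\epsilon$. Therefore, for every $F$,
$$\sum_{aa'\notin F}z_az_{a'}\le\frac{3\theta}2\|z\|^2,\qquad\theta=1-\frac\epsilon{129}.\tag{6}$$

We now pass to a cover in which $F$ becomes a cut. Let $H$ have vertices $(a,\xi)$ with $\xi\in\{0,1\}^{E(H_0)}$. For each edge $e=aa'$, join $(a,\xi)$ to $(a',\xi\oplus\mathbf 1_e)$. This graph is cubic. Form its clique network with weights $J_+$ and $q=\lfloor(\Delta+1)/4\rfloor\ge\Delta/6$.

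Group the cliques according to the restriction of $\xi$ to $F$. Exactly the edges lying over $F$ are cut, so this is an $(\epsilon,k)$-partitioning for some $k$. Put $z_a=(\sum_\xi\mu_{a,\xi}^2)^{1/2}$. By Cauchy–Schwarz and (6),
$$\sum_{uv\text{ uncut}}\mu_u\mu_v\le\frac{3\theta}2\|\mu\|^2.$$
Deleting the cut terms $\mu_u\mu_v$ from (4) now gives $\hat\rho\le cq^2|E(H)|\theta/q$. Hence
$$\frac{\hat\rho}{\rho_G}\le\frac1{1+q(1-\theta)}\le\frac1{1+\epsilon\Delta/774}<\frac1{1+\epsilon\Delta/800}.\qquad∎$$

### 5.3 Proof of Theorem 2

Let $p=\epsilon/6$. Take any feasible $\phi$, and change the signs of its components to maximize $U$. Flipping one more sign cannot increase $U$, so $\lambda_i=\sum_{j\sim i}c_{ij}\ge0$. Note that $\sum_i\lambda_i=2U$.

Let $\pi(i)$ be the block containing $i$, and let $I_i$ indicate that $i$ is exposed. Define
$$m_i=\min\{1,\delta(i,V\setminus\pi(i))\},\qquad\mathbf x_i=m_i\mathbf e_{\pi(i)},$$
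where the vectors $\mathbf e_S$, $S\in\pi$, are orthonormal. Then $m_i^2\ge1-I_i$. For every edge $e=ij$,
$$\|\mathbf x_i-\mathbf x_j\|^2\le w_e^2(I_i+I_j).$$
Indeed, if $e$ is uncut, then $|m_i-m_j|\le w_e$, and the difference vanishes unless an endpoint is exposed. If $e$ is cut, both endpoints are exposed and $m_i,m_j\le w_e$.

Applying Lemma 1 to each block,
$$\hat\rho\ge\sum_{ij\in E}c_{ij}\langle\mathbf x_i,\mathbf x_j\rangle=\frac12\sum_i\lambda_im_i^2-\frac12\sum_{ij\in E}c_{ij}\|\mathbf x_i-\mathbf x_j\|^2.$$
Since $w_e^2\le1/(\alpha d_e)$, taking expectations gives
$$\mathbb E\hat\rho\ge(1-p)U-pW/\alpha.$$
Each edge is cut with probability at most $p$, so we may eliminate $W$ using (2):
$$\mathbb E\hat\rho\ge\frac{\alpha(1-p)^2}{\alpha(1-p)+4p}\,U\ge\alpha\,\frac{1-2p}{\alpha+4p}\,U=\alpha U.$$
The supremum over $\phi$ completes the proof. ∎

### 5.4 Proof of Proposition 1

By the triangle inequality, substituting $R_i+\delta(i,j)$ for $R_j$ makes $\sum_v\psi_j(v)\ge1$. Monotonicity and symmetry give $|R_i-R_j|\le\delta(i,j)$.

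Fix $i$, and put $a_v=e^{\beta(R_i-\delta(i,v))}$ and $\tau=e^{2\beta}$. Let $\psi^-(v)$ and $\psi^+(v)$ be the minimum and maximum of $\psi_j(v)$ over all $j$ with $\delta(i,j)\le1$. For these $j$, the quantity $e^{\beta(R_j-\delta(j,v))}$ lies between $a_v/\tau$ and $\tau a_v$. Hence
$$\psi^+(v)\le\tau\psi_i(v)+\frac{\tau-1}N,\qquad\psi^-(v)\ge\frac{\psi_i(v)}\tau-\frac{1-\tau^{-1}}N.$$
All three functions vanish outside the $\delta$-ball of radius $R_i+2$ about $i$, which has at most $N$ nodes. Summing over this ball gives $\sum_v\psi^+(v)\le2\tau-1$ and $\sum_v\psi^-(v)\ge2/\tau-1$.

Suppose that $Z_v/\psi^-(v)<Z_{v'}/\psi^+(v')$ for all $v'\ne v$. Then every $j$ with $\delta(i,j)\le1$ chooses $v$. These events are disjoint for different $v$. By the formula for competing exponential variables, each has probability at least $\psi^-(v)/\sum_{v'}\psi^+(v')$. Therefore
$$\mathbb P[i\text{ is exposed}]\le1-\frac{2/\tau-1}{2\tau-1}\le2(1-\tau^{-2})\le8\beta=\frac\epsilon6.\qquad∎$$

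### 5.5 Proof of Theorem 3(a)

Proposition 1 gives the ratio. It remains to show that $\delta(i,v)<R_i$ implies that $v$ is within $O(\Lambda)$ edges of $i$.

Take a $\delta$-shortest path from $i$ to $v$. For integers $0\le j\le\log(n+1)$, let segment $j$ consist of the nodes $y$ on the path with
$$j\le\beta(R_i-\delta(i,y))<j+1.$$
These segments cover the path, and each has weighted length at most $1/\beta$. Let $h_j$ be the distance in $G$ between the ends of a nonempty segment. Every edge has length at least $1/A$, so $h_j\le A/\beta$.

A second bound comes from counting nodes. Since $N=n$, the definition of $R_i$ gives
$$\sum_{y\in V}e^{\beta(R_i-\delta(i,y))}\le2n.$$
A node adjacent to segment $j$ contributes at least $e^{j-\beta}$ to this sum. So there are at most $3ne^{-j}$ such nodes.

For $t=1,\dots,h_j$, choose a node $y_t$ of the segment at distance exactly $t$ in $G$ from the segment's first node. Any node is adjacent to at most three of the $y_t$, so
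$$h_j\le\sum_td_{y_t}\le9ne^{-j}.$$
The path edges entering the $y_t$ are distinct, and their lengths are at least $(1+\alpha d_{y_t})^{-1/2}$. Hölder's inequality gives
$$h_j^3\le\Big(\sum_t(1+\alpha d_{y_t})^{-1/2}\Big)^2\sum_t(1+\alpha d_{y_t})\le\frac{h_j+9\alpha ne^{-j}}{\beta^2}.$$

If $\alpha\ge1/2$, the right side is at most $27\alpha ne^{-j}/\beta^2$. If $\alpha<1/2$, then either $h_j\le2/\beta\le192$, or $h_j/\beta^2\le h_j^3/4$ and so $h_j^3\le12\alpha ne^{-j}/\beta^2$. Since $27\beta\le\epsilon$, in every case
$$h_j\le192+\beta^{-1}\min\{A,Be^{-j/3}\}.$$

The sum of these minima over $j\ge0$ is $O(A\log(1+B/A))$. Adding one edge between consecutive nonempty segments, the distance from $i$ to $v$ is $O(\Lambda+\log n)$.

Finally, $A\log(1+B/A)$ increases with $A$, so $\Lambda\ge\epsilon^{-1}\log(1+B)$. Thus
$$\tfrac12\log n\le\log(\alpha n)=3\log B+\log(1/\epsilon)=O(\Lambda).\qquad∎$$

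### 5.6 Proof of Theorem 3(b) and (c)

Let $g\ge8$ and $\ell,b,q\ge1$ be integers. Take $H_0$ from (F1), with $n_0\le2^{g+1}$ vertices, and sign it using (F2). Obtain $H$ by replacing each edge with a path of $\ell$ edges. Put the original sign on one edge of that path and $+1$ on the others.

Form the clique network $G$ with $\theta=1-b^{-2}$. The girth of $H$ is at least $g\ell$, and
$$|V(G)|\le q|E(H)|\le3\cdot2^gq\ell.\tag{7}$$
Let $\rho^\sigma$ and $\rho^+$ be the NMC values for $J_\sigma$ and $J_+$. We first separate these values, and then show that the two instances look the same locally.

**Lemma 2.**

- (i) If $q=b^2$ and $\ell\ge b$, then $\rho^\sigma/\rho^+\le1-b/(576\ell)$.
- (ii) If $b=7\ell$, then $\rho^\sigma/\rho^+<b^2/q$.

*Proof.* Fix $\mu\in[-1,1]^{V(H)}$. Along the path replacing $e=aa'$, multiply the values after the signed edge by $\sigma_e$. This gives a sequence $\nu_0=\mu_a,\nu_1,\dots,\nu_\ell=\sigma_e\mu_{a'}$. Its squared increments are the squared differences in (5).

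(i) Apply (3) to $z_a=\operatorname{sgn}\mu_a$. At least $n_0/24$ edges of $H_0$ have $z_a\ne\sigma_ez_{a'}$. On each corresponding path, $\nu_t\nu_{t+1}\le0$ for some $t$. Choose a window of $b$ consecutive edges of that path containing this step.

If $|\nu|\le1/2$ throughout the window, the second terms in (5) contribute at least $3/(4b)$. Otherwise, two values in the window differ by at least $1/2$. By Cauchy–Schwarz, the first terms then contribute at least $1/(8b)$.

Thus $Q^*-Q_\sigma(\mu)\ge n_0/(192b)$. Since $Q^*\le3n_0\ell/b^2$, the claim follows.

(ii) Let $D_e=\sum_t(\nu_t-\nu_{t+1})^2$ and $D=\sum_eD_e$. By (3) and Cauchy–Schwarz,
$$\sum_{a\in V(H_0)}\mu_a^2\le6\ell D.$$
Comparing $\nu_t$ with both ends of its path gives $\nu_t^2\le\mu_a^2+\mu_{a'}^2+2\ell D_e$. Hence
$$M:=\sum_{uv\in E(H)}\frac{\mu_u^2+\mu_v^2}2\le3\ell\sum_{a\in V(H_0)}\mu_a^2+2\ell^2D\le20\ell^2D.$$
By (4),
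$$Q_\sigma(\mu)=\frac{\theta|E(H)|}q+\frac M{b^2}-\frac D2<\frac{|E(H)|}q.$$
Since $Q^*\ge|E(H)|/b^2$, the claim follows. ∎

**Lemma 3.** Suppose $\rho^\sigma<\alpha\rho^+$ and $T\le g\ell/4$. Then no algorithm of radius $T$ has ratio $\alpha$ on $G$. Moreover, for the weights $J_+$, every partition into blocks of diameter at most $T$ has $\hat\rho<\alpha\rho^+$.

*Proof.* For $h\in\{\pm1\}^V$, put $J^h_{ij}=h_ih_jJ_{ij}$. This replaces $X_i$ by $h_iX_i$, so it preserves every $\rho_S$.

Let $S$ be a ball of radius $T+1$ in $G$. Its image in $H$ lies in a ball of radius $T+1$. That ball induces a tree, because $2(T+1)+1<g\ell$. Any signing of a tree can be removed by changing signs at vertices. Hence $J_\sigma$ agrees on $E(S)$ with $J_+^{h_S}$ for some $h_S$. For uniformly random $h$, the restrictions of $J_\sigma^h$ and $J_+^h$ to $E(S)$ therefore have the same law.

Given the seed, the contribution of an edge $ij$ to the algorithm's objective depends only on the weights in the ball of radius $T+1$ about $i$. Averaged over $h$, the algorithm thus has the same expected objective on $J_+^h$ as on $J_\sigma^h$. The latter is at most $\rho^\sigma$. So on some input $J_+^h$, the expected objective is below $\alpha\rho^+$.

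Likewise, a block of diameter at most $T$ has the same NMC under $J_+$ and $J_\sigma$. Summing over blocks gives $\hat\rho\le\rho^\sigma<\alpha\rho^+$. ∎

It remains to choose the parameters. For an integer $t\ge1$, take
$$(b,q,\ell)=\begin{cases}\big(t,\ t^2,\ \lfloor t/(600\epsilon)\rfloor\big),&\epsilon\le1/600,\\[2pt]\big(7t,\ \lceil49t^2/\alpha\rceil,\ t\big),&\epsilon>1/600.\end{cases}\tag{8}$$
Lemma 2 gives $\rho^\sigma<\alpha\rho^+$ in both cases. Also, $q\le50t^2/\alpha$ and $t/(1200\epsilon)\le\ell\le t/\epsilon$. So $G$ has maximum degree at most $200t^2/\alpha$ and, by (7), at most $150\cdot2^gt^3/(\alpha\epsilon)$ nodes.

Set
$$t=\Big\lfloor\frac{\min(A,B)}{40}\Big\rfloor,\qquad g=\Big\lfloor\log_2\frac{B^3}{150t^3}\Big\rfloor.$$
Then $G$ has at most $n$ nodes and maximum degree at most $\Delta$. Since $B/t\ge40$, we have $g\ge8$ and $g\ge\log(1+B/t)$. Finally, $t\ge\min(A,B)/80$, so
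$$\frac{g\ell}4\ge\frac{t}{4800\epsilon}\log\Big(1+\frac Bt\Big)=\Omega(\Lambda).$$
For $A>B$, the last step uses $\Lambda\le B/\epsilon$. Lemma 3 now gives (b) and (c). ∎

### 5.7 Proof of Theorem 4

**Upper bound.** Put $M=rC/\epsilon$ and $N=M^{4r}$. Degrees are at most $C$, so $w_e\ge C^{-1/2}$. A $\delta$-ball of radius $2+\beta^{-1}\log(N+1)$ therefore lies within
$$h=\frac{250\,r\sqrt C}{\epsilon}\log M\le M^3$$
edges of its center. It has at most $Ch^r\le N$ nodes. By Proposition 1, Algorithm 1 has ratio $1-\epsilon$, and its radius is at most $2h$.

**Lower bound.** Use the first case of (8), with
$$t=\lfloor\sqrt{C/10}\rfloor,\qquad g=\lfloor(r-1)\log_2((r-1)\ell)\rfloor.$$
Here $\ell\ge2^{10}$, so $g\ge\max(8,r-1)$.

Counting non-backtracking walks shows that at most $4\cdot2^{s/\ell}$ vertices of $H$ lie at distance exactly $s\ge1$ from a given vertex. Together with (7), this bounds the size of a ball of radius $d\ge1$ in $G$ by $5qd\,2^{\min(d/\ell,\,g)}$.

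The inequality
$$\min(d/\ell,g)\le1+(r-1)\log_2d$$
holds at $d=1$ and for $d\ge g\ell$. It holds in between by concavity of the logarithm. Thus every such ball has at most $10qd^r\le Cd^r$ nodes, and $G$ has growth $(C,r)$. By Lemma 3, the radius must exceed
$$\frac{g\ell}4=\Omega\Big(\frac{r\sqrt C}\epsilon\log\frac{rC}\epsilon\Big).\qquad∎$$

### 5.8 Proof of Corollary 2

Replace $P_J$ by the centered Gaussian distribution with covariance $I+cJ$, where $c>0$ is small. Expand feasible functions in normalized Hermite polynomials, with coefficients $a_{i,k}$. Then $\sum_{k\ge1}a_{i,k}^2=1$, and by [17],
$$\mathbb E[\phi_i(X_i)\phi_j(X_j)]=\sum_{k\ge1}a_{i,k}a_{j,k}(cJ_{ij})^k.$$
The terms with $k\ge2$ total at most $c^2J_{ij}^2$ in absolute value. The terms with $k=1$ form a multilinear function of $a_{i,1}\in[-1,1]$, which is maximized at signs. So, as $c\to0$, each $\rho_S/c$ converges to the maximum in (1).

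The final inequality of Section 5.2 and the inequality $\rho^\sigma<\alpha\rho^+$ are strict, so they persist for small $c$. Gaussian marginals on $S$ depend only on the weights in $E(S)$, and changes of sign preserve NMC. Lemma 3 therefore applies unchanged. ∎

## 6 Discussion and Conclusion

### 6.1 Other Objectives and Models

By (1), any MaxQP instance is an NMC instance after rescaling. Theorem 3 therefore also determines the randomized LOCAL complexity of approximating MaxQP, or equivalently an Ising ground state without external field, in expectation.

Lemma 3 needs only that the expected contribution of each edge is determined by nearby weights. It therefore applies to the quantum approximate optimization algorithm, through the light-cone property used in [13]. On signed instances, that algorithm needs depth $\Omega(n^{1/3})$ for any fixed positive ratio.

### 6.2 Conclusion

Graph partitioning is optimal among local methods for NMC, up to a constant factor in the radius, once the partition is padded in a metric adapted to the degrees. That radius is polynomial in $n$ in the worst case.

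Our lower bounds concern relative error and use weak correlations that nearly cancel. The additive guarantee $\mathbb E\hat\rho\ge\rho_G-\epsilon|E|$ remains valid for every $(\epsilon,k)$-partitioning. Our upper bounds hold in expectation and, as in [1], assume that each block is solved exactly. They bound the distance over which information must travel, and do not bound the time spent within a block.
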